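# Exact Sampling of Matchings and Flows from Unknown Coins: Lower Bounds and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many coin flips a combinatorial Bernoulli factory needs. Such an algorithm receives coins whose unknown biases form a point $x$ of a known polytope, and must output a random vertex with expectation exactly $x$. Factories are known to exist for affine slices of the unit cube, but the known factory for bipartite perfect matchings uses exponentially many flips. For flow polytopes with $n$ nodes and $m$ arcs, we give a polynomial-time factory that uses $O(m\log n\log m)$ flips in expectation at every point, including the boundary. For $q\times q$ doubly stochastic matrices this is $O(q^2\log^2 q)$, and we show that $q^2$ flips are necessary. For an arbitrary slice, we show that it suffices to flip each coin until it has shown both faces. This cost is optimal up to a constant factor in the worst case over slices. We also show that every slice has a factory whose expected cost is bounded on the whole closed polytope.

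## 1 Introduction

Rounding a fractional solution while preserving its marginals is a basic step in randomized allocation, survey sampling and mechanism design. Sometimes the fractional solution can only be sampled. Its coordinates may be, for example, the probabilities that a black-box rule assigns goods to agents. Estimating them and rounding the estimate leaves a bias, and even a small bias can destroy incentive compatibility (Dughmi et al. 2017). Niazadeh, Paes Leme and Schneider (2021) determined when the bias can be removed entirely. Their constructions leave open whether this can be done with polynomially many samples, even for their main example, bipartite perfect matchings.

We show that nearly linearly many samples suffice, for matchings and for all flow polytopes. Our starting point is the reduction that Ren, Liu and Shroff (2018) use to prove lower bounds for listwise ranking. Given $l$ coins with biases $\mu_1,\dots,\mu_l$, flip uniformly chosen coins until one shows heads. The winner of this *race* is an exact multinomial logit choice, and the expected cost is $l/\sum_i\mu_i$. In their setting the biases are bounded below, so the cost is constant for every list length.

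Our biases can be arbitrarily small, so one race can be arbitrarily expensive. Flow conservation takes the place of the lower bound on the biases. We run races among the arcs at a node, and the rate at which the node is entered equals the total bias of those arcs. An expensive race is therefore proportionally rare, and the unknown biases cancel from the expected cost.

## 2 Problems Formulation

There are $d$ coins. A flip of coin $i$ shows $1$ (heads) with unknown probability $x_i$ and shows $0$ otherwise, independently of all other flips. The vector $x$ lies in a known polytope $P\subseteq[0,1]^d$. We write $P^\circ=P\cap(0,1)^d$.

A *factory* on a domain $\mathcal D\subseteq P$ is an adaptive randomized algorithm that, for every $x\in\mathcal D$, halts almost surely and outputs a vertex $f$ of $P$ with $\mathbb E f=x$. Its *cost* at $x$ is its expected number of flips. Draws from known distributions are free. A known point of $P$ is a known convex combination of vertices, so it is enough to produce a random point of $P$ with mean $x$.

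Let $G=(V,E)$ be a directed multigraph with $n$ nodes and $m\ge2$ arcs, without self-loops or isolated nodes. For $x\in\mathbb R^E$, let $\partial x(v)$ be the outflow minus the inflow at $v$. For $b\in\mathbb Z^V$, the *flow polytope* is
$$P=\{x\in[0,1]^E:\partial x=b\}.$$
By the integrality theorem for flows, its vertices are exactly its $0/1$ points.

For example, take the complete bipartite graph with $q$ nodes per side, and put $b=1$ on the left and $b=-1$ on the right. Then $P$ consists of the doubly stochastic matrices, and its vertices are the perfect matchings. Two nodes joined by $m$ parallel arcs, with $b=(k,-k)$, give the $k$-subsets of $m$ items.

**Problem 1 (Flow Sampling, FS).** Given a flow polytope $P$, find a factory on all of $P$ whose worst-case cost is as small as possible.

A *slice* is a polytope $P=\{x\in[0,1]^d:Ax=b\}$, where $A$ and $b$ are real. We may assume that $A$ has at least one row and that its rows are linearly independent.

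**Problem 2 (Slice Sampling, SS).** Given a slice $P$, find a factory on $P^\circ$, or on all of $P$, whose cost is as small as possible.

We write $H_k=\sum_{j\le k}1/j$ and $t^\pm=\max\{\pm t,0\}$, and we define
$$\Psi(x)=\sum_{i=1}^d\frac1{x_i(1-x_i)}.$$

We use Wald's identity in the following form. Suppose each of a random number of operations has expected cost at most $c$, conditionally on the past and on the decision to perform it. Then the expected total cost is at most $c$ times the expected number of operations.

## 3 Related Work

Keane and O'Brien (1994) characterized the functions of one unknown bias that can be simulated exactly. Nacu and Peres (2005) and Huber (2016) gave fast simulations. The race used by Ren, Liu and Shroff (2018) appears earlier, under the name *Bernoulli race*, in Dughmi et al. (2017). Fotakis, Kalavasis and Tzamos (2022) study the related task of drawing an exact sample from pairwise comparisons.

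The closest work is Niazadeh, Paes Leme and Schneider (2021). They prove that a polytope with $P^\circ\ne\emptyset$ has a factory on $P^\circ$ if and only if it is a slice. Their factory is a single race among polynomials, one for each vertex. For matchings, each round proposes a matching and a spanning tree, and accepts if $2q-1$ specified flips all show heads. When every entry is $1/q$, this takes $q^{2q-1}$ rounds in expectation. For $k$-subsets they recover the procedure of Sampford (1967), whose acceptance probability tends to zero near a vertex.

Niazadeh, Paes Leme and Schneider (2024) give factories of the same kind for flow polytopes. Paes Leme and Schneider (2023) extend combinatorial factories to the boundary of the cube, with almost sure termination. To our knowledge, no polynomial cost bound was known on the whole matching polytope, and no finite uniform cost bound was known for general slices. Our proofs do not rely on these results.

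We borrow several techniques:

- Algorithm 1 adapts the random augmenting walks of Goel, Kapralov and Khanna (2013). Their algorithm finds a matching in the support of a doubly stochastic matrix, without prescribing its marginals.
- Algorithm 2 combines loop erasure, familiar from cycle representations of Markov chains (Kalpazidou 2006), with elimination of nodes in random order. Such elimination is used in Laplacian solvers (Kyng and Sachdeva 2016; Cohen et al. 2018).
- Recursing on a residual, as Algorithm 4 does, goes back to Keane and O'Brien (1994).
- Algorithm 5 uses Rao–Blackwell conditioning, and turns geometric waiting times into exponential ones as in Huber (2017).
- Algorithm 6 is a randomized form of the double description method (Motzkin et al. 1953).

## 4 Lower Bound Analysis

Both lower bounds hold even for factories that only have to work on $P^\circ$. They follow from one lemma, whose limiting argument is in the spirit of the necessity proof of Niazadeh, Paes Leme and Schneider (2021).

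**Lemma 1.** *Suppose some $\bar x\in P$ has $\bar x_i=0$ and all other coordinates in $(0,1)$. Let $M_i=\max_{z\in P}z_i$. Then, at every $x\in P^\circ$, every factory on $P^\circ$ flips coin $i$ at least $1/M_i$ times in expectation.*

*Proof.* The factory cannot output a vertex with positive $i$-th coordinate unless coin $i$ has shown heads. Section 8 gives the full proof. ∎

### 4.1 Lower Bound for the FS Problem

**Theorem 2 (Lower bound for the FS problem).** *For perfect matchings with $q\ge3$, every factory costs at least $q^2$ at every $x\in P^\circ$. For $k$-subsets with $1\le k\le m-2$, every factory costs at least $m$ at every $x\in P^\circ$.*

*Proof.* For an arc $e$, let $\bar x$ be the average of all vertices that avoid $e$. Its other coordinates are $1/(q-1)$ or $(q-2)/(q-1)^2$ for matchings, and $k/(m-1)$ for subsets. These lie in $(0,1)$. Apply Lemma 1 with $M_e=1$ and sum over $e$. ∎

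### 4.2 Lower Bound for the SS Problem

**Theorem 3 (Lower bound for the SS problem).** *Let $\delta_1,\dots,\delta_s\in(0,1]$, and let $x\in(0,1)^{3s}$ consist of the blocks $(3/4,\,1/4,\,\delta_j/2)$. There is a slice containing $x$ for which every factory costs at least $\Psi(x)/15$ at $x$.*

*Proof.* Take the equations $z_{3j}=\delta_j(z_{3j-2}-z_{3j-1})$ for $j\le s$. Then $M_{3j}=\delta_j$. Replacing block $j$ of $x$ by $(1/2,1/2,0)$ gives the point required in Lemma 1. The cost is therefore at least $\sum_j1/\delta_j$, while
$$\Psi(x)\le\sum_j\left(\frac{32}3+\frac4{\delta_j}\right)\le15\sum_j\frac1{\delta_j}.\qquad∎$$

In particular, no function of $d$ alone bounds the cost for all slices.

## 5 Algorithms for Flow Sampling

This section presents FlowFactory (FF) for Problem 1. It has three ingredients. The first finds a starting vertex, the second moves a vertex toward $x$ in expectation, and the third cancels the bias left after finitely many moves.

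For $f\in\{0,1\}^E$, the *residual graph* $G_f$ is obtained by reversing the arcs with $f_e=1$. Arc $e$ *fires* when a flip of its coin shows $1-f_e$. This has probability $y_e=|x_e-f_e|$. The net outflow of $y$ in $G_f$ is
$$\sigma=\partial(x-f)=b-\partial f,$$
which the algorithm knows. If $f$ is a vertex of $P$, then $y$ is a circulation in $G_f$. To *toggle* $e$ is to replace $f_e$ by $1-f_e$.

A *race* on a set $I$ of arcs flips uniformly chosen members of $I$ until one fires. Put $y(I)=\sum_{e\in I}y_e$. Each flip selects and fires $e$ with probability $y_e/|I|$. Hence, if $y(I)>0$,
$$\Pr\{e\text{ wins}\}=\frac{y_e}{y(I)},\qquad \mathbb E[\text{flips}]=\frac{|I|}{y(I)}.\tag{1}$$

A *forward walk* leaves each node along the winner of a race on its outgoing arcs in $G_f$. A *backward walk* races the incoming arcs and traverses the winner in reverse.

The *loop erasure* $\mathrm{LE}(w)$ of a walk $w$ deletes cycles in the order in which they close. It is a simple path with the same ends as $w$, and it is empty if $w$ is closed. In sums, a path stands for its indicator vector.

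The first ingredient is WitnessedFlow (WF).

**Algorithm 1: WitnessedFlow**

1. Flip every coin once, and let $f$ be the vector of outcomes.
2. While $\sigma=b-\partial f$ is nonzero:
   - Choose a node $u$ with probability proportional to $\sigma(u)^+$.
   - Walk forward from $u$ in $G_f$ until a node with $\sigma<0$ is reached.
   - Toggle the arcs of the loop erasure of this walk.
3. Return $f$.

**Lemma 4.** *Let $B=m(1+H_m)$. For every $x\in P$, WF returns a vertex $f$ at cost at most $B$. Moreover, with $y_e=|x_e-f_e|$,*
$$\mathbb E\sum_{e}\frac1{1-y_e}\le2B.$$

*Proof.* An augmentation costs at most $m/\sum_u\sigma(u)^+$, and every final value $f_e$ has been shown by its coin. Section 9 gives the full proof. ∎

The second ingredient is CycleStep (CS). Given an order $v_1,\dots,v_n$ of the nodes, put $S_k=\{v_1,\dots,v_k\}$. We define the *reduction* $\pi(w)$ of a walk recursively. If $w$ is one arc, then $\pi(w)=w$. Otherwise let $v$ be the interior node of $w$ that is earliest in the order. Let $\alpha$ be the part of $w$ before its first interior visit to $v$, and let $\beta$ be the part after its last interior visit to $v$. Set
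$$\pi(w)=\mathrm{LE}\big(\pi(\alpha)\pi(\beta)\big),\tag{2}$$
where juxtaposition denotes concatenation. Thus $\pi(w)$ is a simple path with the same ends as $w$, and it is empty if $w$ is closed.

**Algorithm 2: CycleStep$(f)$**

**Input:** a vertex $f$ of $P$.

1. Draw a uniformly random order $v_1,\dots,v_n$.
2. Draw a uniformly random arc $e$ of $G_f$, and let $v_k$ be its tail. Flip its coin once. If $e$ does not fire, return $f$.
3. Traverse $e$ and walk forward until $S_k$ is reached, possibly at the head of $e$. Call this walk $\beta$. If it ends at $v_k$, return $f$.
4. Walk backward from $v_k$ until the first return to $S_k$. Repeat until the node reached is not $v_k$. Let $\alpha$ be the last of these walks, read in the forward direction.
5. Compute
$$g(\alpha,\beta)=\pi(\alpha)+\pi(\beta)-\mathrm{LE}\big(\pi(\alpha)\pi(\beta)\big).$$
6. Write $g(\alpha,\beta)$ as a sum of two $0/1$ circulations in $G_f$. Choose one of the two uniformly, toggle its arcs, and return the result.

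**Lemma 5.** *For every $x\in P$ and every vertex $f$, CS costs at most $2H_n$ and returns a vertex $f'$ with*
$$\mathbb Ef'=f+\frac{x-f}{2m}.$$

*Proof.* Eliminate the nodes $v_n,\dots,v_2$ in turn, joining the paths that enter a node to those that leave it. The cycles erased in this process add up to $y$, and CS samples them. Section 10 gives the full proof. ∎

Repeating CS from $f$ gives mean $x-\eta(x-f)$ for a small $\eta>0$. To cancel this bias, we restart with probability $1/2$ on new coins of bias $x+\eta(x-f)$. This point must stay in the cube although $x$ is unknown, so $\eta$ has to depend on $x$. We achieve this with a random number of steps. Define
$$\varphi(j)=\frac1{8mj^3},\qquad p_j=\varphi(j)-\varphi(j+1)\qquad(j\ge1).$$
Note that $\sum_jjp_j=\sum_j\varphi(j)<1$. The new coins are produced by ReflectedCoin (RC).

**Algorithm 3: ReflectedCoin$(e,f)$**

1. Flip coin $e$. If it shows $1-f_e$, return $1-f_e$.
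2. Select each pair $(i,j)$ with $1\le i\le j$ with probability $p_j$, these events being mutually exclusive. If no pair is selected, return $f_e$.
3. Flip coin $e$ a further $i$ times, and flip every other coin $j$ times.
4. Return $1-f_e$ if all $i$ flips of $e$ show $1-f_e$ and every other coin $e'$ shows $f_{e'}$ at least once. Otherwise return $f_e$.

**Lemma 6.** *Let $f$ be a vertex with $y_e<1$ for all $e$. Let $W_e$ be the number of fresh flips that coin $e$ takes to show $f_e$. Put $W=\max_eW_e$ and $\eta=\mathbb E\varphi(W)$. Then each call of RC costs at most $3/2$, and the outputs of RC have the bias vector*
$$x'=x+\eta(x-f)\in P.$$

*Proof.* RC returns $1-f_e$ with probability $(1+\eta)y_e$. Section 11 gives the calculation. ∎

**Algorithm 4: FlowFactory**

**Initialize:** the current coins are the given coins.

1. Run WF on the current coins, obtaining $f$.
2. With probability $1/2$, do the following with the current coins and halt:
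   - Flip each coin $e$ until it shows $f_e$. Let $W$ be the largest number of flips that any coin took.
   - Draw $J$ from the Poisson distribution with mean $2m\ln(1/\varphi(W))$.
   - Apply CS $J$ times in succession, starting from $f$, and return the result.
3. Otherwise, let the new current coins be RC$(e,f)$ for $e\in E$, run on the previous current coins. Go to Step 1.

**Theorem 7 (Theoretical performance of FF).** *For every flow polytope $P$, FF is a factory on all of $P$, with cost $O(m\log n\log m)$ at every point. Its expected running time is polynomial in $m$, counting arithmetic operations and draws from the stated distributions at unit cost.*

*Proof.* The biases in Steps 2 and 3 cancel. Round $t$ is reached with probability $2^{-t}$, and a flip in that round costs at most $(3/2)^t$ original flips. Section 12 gives the full proof. ∎

The cost is $O(q^2\log^2q)$ for perfect matchings and $O(m\log m)$ for $k$-subsets. By Theorem 2, these bounds are optimal up to factors of $O(\log^2q)$ and $O(\log m)$, respectively.

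## 6 Algorithms for Slice Sampling

For Problem 2, we first present BothFaces (BF). It uses the time that a coin takes to fire, which the race in (1) discards. After smoothing, these times form an exponential family whose natural parameter is $x$ itself. The equations $Ax=b$ then make certain conditional distributions independent of $x$, so the algorithm can average over them.

For $u\in\mathbb R^d$, let $h(u)=\sum_iu_i^+$, and let $\chi(u)\in\{0,1\}^d$ indicate the positive coordinates of $u$.

**Algorithm 5: BothFaces$(A,b)$**

1. Flip each coin $i$ until it has shown both faces. Let $\xi_i$ be its first outcome and $L_i$ the number of further flips.
2. Let $u_i$ be $2\xi_i-1$ times a sum of $L_i$ independent exponential variables of mean $1$.
3. With $F_u(\lambda)=\exp\big(\langle b,\lambda\rangle-h(u+A^\top\lambda)\big)$, compute
$$Z(u)=\frac{\int\chi(u+A^\top\lambda)\,F_u(\lambda)\,d\lambda}{\int F_u(\lambda)\,d\lambda}.$$
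4. Return a random vertex with mean $Z(u)$.

**Theorem 8 (Theoretical performance of BF).** *For every slice with $P^\circ\neq\emptyset$, BF is a factory on $P^\circ$ with cost exactly $\Psi(x)-d$.*

*Proof.* The point $Z(u)$ is a conditional expectation of $\xi$, and integrating the gradient of $F_u$ gives $AZ(u)=b$. Section 13 gives the full proof. ∎

The cost does not depend on $A$ or $b$. It is $O(d)$ when the biases are bounded away from $0$ and $1$, and it matches Theorem 3 within a factor of $15$. The theorem counts flips only. We make no claim about the time needed for Step 3.

BF does not halt if some coin is deterministic. Our last algorithm, PairOff (PO), covers the boundary by enforcing one equation at a time with a race.

Put $\iota(z)=(z,\mathbf 1-z)\in\mathbb R^{2d}$. For $g=(a,a')\in\mathbb R^{2d}$, put $s(g)=a_1+a_1'$. Let $\ell_1,\dots,\ell_R$ list the linear forms $a_i+a_i'-s(g)$ for $2\le i\le d$, together with the coordinates of $Aa-s(g)b$. All of them vanish at $\iota(x)$. Conversely, a nonzero $g\ge0$ at which they all vanish equals $s(g)\iota(z)$ for some $z\in P$.

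**Algorithm 6: PairOff$(A,b)$**

The procedure $\mathrm{Draw}_0$ flips every coin once and returns $\iota(\xi)$, where $\xi$ is the vector of outcomes. For $1\le j\le R$, the procedure $\mathrm{Draw}_j$ is as follows.

1. Call $\mathrm{Draw}_{j-1}$, obtaining $g$. If $\ell_j(g)=0$, return $g$. If $\ell_j(g)<0$, return $0$.
2. Call $\mathrm{Draw}_{j-1}$ repeatedly, accepting an outcome $g'$ with probability $\ell_j(g')^-/U_j$, until one is accepted.
3. Return $g+\dfrac{\ell_j(g)}{|\ell_j(g')|}\,g'$.

The main routine calls $\mathrm{Draw}_R$ repeatedly, accepting $g$ with probability $s(g)/U$. It writes the accepted vector as $s(g)\iota(z)$ and returns a random vertex with mean $z$.

The constants are defined inductively. Starting from $\Gamma_0=\iota(\{0,1\}^d)$, Steps 1 and 3 generate a finite set $\Gamma_j$ of possible outputs of $\mathrm{Draw}_j$, which does not depend on $x$. Take any positive $U_j\ge\max_{\Gamma_{j-1}}|\ell_j|$ and $U\ge\max_{\Gamma_R}s$.

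**Theorem 9 (Theoretical performance of PO).** *For every nonempty slice $P$, PO is a factory on all of $P$. Its cost is bounded by a finite constant that depends only on $A$ and $b$.*

*Proof.* Each level preserves the mean $\iota(x)$, and its race is started with probability at most a constant times its success rate. Section 14 gives the full proof. ∎

Theorem 3 shows that this constant must depend on the slice, even when $d=3$.

## 7 Conclusion

We showed that a flow can be rounded without bias using nearly linearly many flips of its unknown coordinates. For perfect matchings, the optimal worst-case cost lies between $q^2$ and $O(q^2\log^2q)$. For general slices, we gave a factory whose cost is optimal up to a constant in the worst case over slices, and another whose cost is bounded on the closed polytope. We have not determined whether the logarithmic factors for flows are necessary, or whether the cost in Theorem 8 can be attained in polynomial time.

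## 8 Proof of Lemma 1

Fix a vertex $v$ with $v_i>0$ and a finite transcript in which coin $j$ shows $a_j$ heads and $t_j$ tails. The probability that the factory sees this transcript and then outputs $v$ is
$$c\prod_jx_j^{a_j}(1-x_j)^{t_j},$$
where $c\ge0$ accounts for the internal randomness and does not depend on $x$. Since $\mathbb Ef_i=x_i$, this probability is at most $x_i/v_i$ on $P^\circ$.

Let $x$ tend to $\bar x$ along a segment from a point of $P^\circ$. Apart from $\bar x$, the segment lies in $P^\circ$. The upper bound tends to zero. If $a_i=0$, the product has a positive limit, so $c=0$.

There are countably many transcripts. Hence, at every $x\in P^\circ$, almost surely $f_i>0$ implies that coin $i$ showed heads. If $T_i$ is the number of flips of coin $i$, Wald's identity gives
$$x_i=\mathbb Ef_i\le M_i\Pr\{\text{coin }i\text{ shows heads}\}\le M_i\,x_i\,\mathbb ET_i.$$
Dividing by $M_ix_i$ proves the lemma. ∎

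## 9 Proof of Lemma 4

Consider one iteration, and put $D=\sum_u\sigma(u)^+$. Let $\mathrm{out}(u)$ and $\mathrm{in}(u)$ be the total values of $y$ on the arcs of $G_f$ leaving and entering $u$. Then
$$\mathrm{out}(u)=\sigma(u)+\mathrm{in}(u).\tag{3}$$
In particular, $D$ is an integer with $D\le\sum_ey_e\le m$.

Let $Q=\{u:\sigma(u)\ge0,\ \mathrm{out}(u)>0\}$. By (3), the walk starts in $Q$ and stays there until it stops. Let $\nu_t(u)$ be the expected number of visits to $u\in Q$ at times $0,\dots,t-1$. Then $\nu_0=0$ and
$$\nu_{t+1}(u)=\frac{\sigma(u)}D+\sum_{e:\,u'\to u,\ u'\in Q}\nu_t(u')\frac{y_e}{\mathrm{out}(u')}.$$
Induction and (3) give $\nu_t(u)\le\mathrm{out}(u)/D$ for all $t$. In particular, the walk stops almost surely.

By (1), a visit to $u$ costs $\deg^+(u)/\mathrm{out}(u)$, where $\deg^+$ is the out-degree in $G_f$. The iteration therefore costs at most $\sum_u\deg^+(u)/D=m/D$.

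Toggling the path lowers $\sigma$ by one at its start and raises it by one at its end. Thus $D$ decreases by one, and the total cost is at most $m+mH_m=B$. At termination $\partial f=b$, so $f$ is a vertex.

An arc is toggled only after it fires. Hence coin $e$ has shown the final value $f_e$ at least once. Let $T_e$ be its number of flips, and let $p_{e,a}$ be the probability of its face $a\in\{0,1\}$. Wald's identity gives $\Pr\{f_e=a\}\le p_{e,a}\,\mathbb ET_e$. Since $1-y_e=p_{e,f_e}$,
$$\mathbb E\sum_e\frac1{1-y_e}=\sum_e\ \sum_{a:\,p_{e,a}>0}\frac{\Pr\{f_e=a\}}{p_{e,a}}\le2\sum_e\mathbb ET_e\le2B.\qquad∎$$

## 10 Proof of Lemma 5

**Step 1: Weights of walks.** Since $y$ is a circulation, the inflow and outflow at a node $u$ have a common value $r(u)$. We consider only walks on arcs with $y_e>0$. Each such arc lies on a directed cycle of such arcs. Therefore forward and backward walks from a node with $r>0$ return to it almost surely.

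Give a walk $w$ the weight
$$\mu(w)=\frac{\prod_{\text{arcs }e\text{ of }w}y_e}{\prod_{\text{interior nodes }u\text{ of }w}r(u)},$$
with both products counted with multiplicity. An *$S$-walk* has at least one arc, both ends in $S$, and no interior node in $S$.

Let $v\in S$ have $r(v)>0$. By (1), the forward walk from $v$, stopped on its first return to $S$, equals a given $S$-walk $w$ starting at $v$ with probability $\mu(w)/r(v)$. The same formula holds for the backward walk and the $S$-walks ending at $v$. Hence each of these two families has total weight $r(v)$.

Let $N_u(w)$ count the interior visits of $w$ to $u$. For $u\notin S$ with $r(u)>0$, splitting $w$ at a visit to $u$ gives
$$\sum_{S\text{-walks }w}\mu(w)N_u(w)=r(u)\,\Pr\{\text{backward walk from }u\text{ hits }S\}\,\Pr\{\text{forward walk from }u\text{ hits }S\}\le r(u).\tag{4}$$

**Step 2: A decomposition of $y$.** Fix the order of the nodes, and define
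$$Y_k=\sum_{S_k\text{-walks }w}\mu(w)\,\pi(w).$$
The sum converges, because the total weight is finite and each $\pi(w)$ is a $0/1$ vector. The $S_n$-walks are single arcs, so $Y_n=y$. The $S_1$-walks are closed, so $Y_1=0$.

Fix $k\ge2$ and write $v=v_k$. There are four kinds of $S_k$-walks:

- walks with both ends in $S_{k-1}$, which are exactly the $S_{k-1}$-walks that avoid $v$;
- closed walks at $v$, whose reductions are empty;
- walks $\alpha$ from $S_{k-1}$ to $v$;
- walks $\beta$ from $v$ to $S_{k-1}$.

Let $\kappa$ be the total weight of the closed walks at $v$. By Step 1,
$$\sum_\alpha\mu(\alpha)=\sum_\beta\mu(\beta)=r(v)-\kappa=:\rho_k.$$
If $\rho_k=0$, then $Y_k=Y_{k-1}$.

Suppose $\rho_k>0$. An $S_{k-1}$-walk through $v$ consists of some $\alpha$, a sequence of closed $S_k$-walks at $v$, and some $\beta$. Its earliest interior node is $v$, so by (2) its reduction is $\mathrm{LE}(\pi(\alpha)\pi(\beta))$. For fixed $\alpha$ and $\beta$, these walks have total weight
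$$\frac{\mu(\alpha)\mu(\beta)}{r(v)}\sum_{j\ge0}\Big(\frac\kappa{r(v)}\Big)^j=\frac{\mu(\alpha)\mu(\beta)}{\rho_k}.$$
Consequently,
$$Y_k-Y_{k-1}=\sum_{\alpha,\beta}\frac{\mu(\alpha)\mu(\beta)}{\rho_k}\,g(\alpha,\beta).\tag{5}$$

**Step 3: Correctness of CS.** CS selects the index $k$ and the walk $\beta$ with probability $\mu(\beta)/m$. This can happen only if $\rho_k>0$. Its backward search then halts almost surely, and selects $\alpha$ with probability $\mu(\alpha)/\rho_k$.

Set $g=0$ when CS returns early. Summing (5) over $k$ gives
$$\mathbb Eg=\frac{Y_n-Y_1}m=\frac ym.$$

The vector $g$ is a sum of erased cycles, so it is a nonnegative integer circulation. It is bounded by the sum of two simple paths, so its entries lie in $\{0,1,2\}$.

By conservation, the arcs with $g_e=1$ form an undirected multigraph in which all degrees are even. Decompose it into cycles and orient each cycle. Put $\tau_e=1$ if $e$ agrees with this orientation and $\tau_e=-1$ if it does not. Put $\tau_e=0$ on all other arcs. Then $(g+\tau)/2$ and $(g-\tau)/2$ are $0/1$ circulations with sum $g$, as the last step of CS requires.

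Toggling a $0/1$ circulation of $G_f$ preserves $\partial f$, so $f'$ is a vertex. Arc $e$ is toggled with probability $\mathbb Eg_e/2=y_e/(2m)$. Since $(1-2f_e)y_e=x_e-f_e$, the formula for $\mathbb Ef'$ follows.

**Step 4: Cost of CS.** For $v\in S$, define
$$c^+(v,S)=\deg^+(v)+\sum_{S\text{-walks }w\text{ from }v}\mu(w)\sum_{u\notin S,\ r(u)>0}N_u(w)\frac{\deg^+(u)}{r(u)}.$$
Define $c^-(v,S)$ in the same way, using in-degrees and walks ending at $v$. By (4),
$$\sum_{v\in S}c^\pm(v,S)\le\sum_{u\in V}\deg^\pm(u)=m.\tag{6}$$

For a fixed order, (1) shows that the first flip and the forward walk together cost $\frac1m\sum_kc^+(v_k,S_k)$.

The backward search is started at $v_k$ with probability $\rho_k/m$. If this is positive, one attempt costs $c^-(v_k,S_k)/r(v_k)$ and succeeds with probability $\rho_k/r(v_k)$. By Wald's identity, the search costs $c^-(v_k,S_k)/\rho_k$ once started. It therefore contributes at most $c^-(v_k,S_k)/m$ to the expected cost.

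Finally, average over the order. Given the set $S_k$, the node $v_k$ is uniform in it, so (6) gives $\mathbb Ec^\pm(v_k,S_k)\le m/k$. The total cost is at most $2H_n$. ∎

## 11 Proof of Lemma 6

We have $\Pr\{W\le j\}=\prod_e(1-y_e^j)$ and $\varphi(W)=\sum_{j\ge W}p_j$. Therefore
$$\eta=\sum_jp_j\prod_e(1-y_e^j).$$
The probability that RC returns $1-f_e$ is
$$y_e+(1-y_e)\sum_jp_j\sum_{i=1}^jy_e^i\prod_{e'\ne e}(1-y_{e'}^j)=y_e+y_e\eta,$$
because $(1-y_e)\sum_{i=1}^jy_e^i=y_e(1-y_e^j)$.

Thus $x'-f=(1+\eta)(x-f)$. The coordinates of $x'$ are probabilities, and $\partial x'=b$ because $\partial x=\partial f=b$. Hence $x'\in P$.

There are $j$ pairs with second entry $j$, and each uses at most $mj$ further flips. The cost is at most
$$1+m\sum_jj^2p_j=1+m\sum_j(2j-1)\varphi(j)\le1+\frac14\sum_j\frac1{j^2}<\frac32.\qquad∎$$

## 12 Proof of Theorem 7

Number the rounds of FF from $0$. Let $x^{(t)}$ be the bias vector of the current coins in round $t$, so that $x^{(0)}=x$. It is determined by $x$ and the vertices found in earlier rounds.

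By Lemma 4, the hypothesis of Lemma 6 holds almost surely in each round. Hence $x^{(t)}\in P$ by induction. Every call of RC uses fresh flips. Conditionally on the earlier rounds, flips of the current coins are therefore independent with biases $x^{(t)}$.

**Step 1: Correctness of FF.** Condition on the history up to the end of WF in round $t$. Let $f$ be the vertex found, and let $\eta$ be as in Lemma 6.

By Lemma 5, $J$ applications of CS give a vertex with mean
$$x^{(t)}-\Big(1-\frac1{2m}\Big)^J(x^{(t)}-f).$$
The Poisson generating function gives $\mathbb E[(1-\frac1{2m})^J\mid W]=\varphi(W)$. So, if FF halts in this round, its output has mean $x^{(t)}-\eta(x^{(t)}-f)$. If it continues, then $x^{(t+1)}=x^{(t)}+\eta(x^{(t)}-f)$. Each case has probability $1/2$.

Let $X_t$ be the output if FF halts before round $t$, and let $X_t=x^{(t)}$ otherwise. We have shown that $\mathbb EX_{t+1}=\mathbb EX_t$, so $\mathbb EX_t=x$ for all $t$. The vector $X_t$ lies in $[0,1]^m$ and equals the output with probability at least $1-2^{-t}$. Letting $t\to\infty$ shows that the output has mean $x$.

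**Step 2: Cost of FF.** We first count flips of the current coins in one round, conditionally on the earlier rounds.

By Lemma 4, WF costs at most $B$, and measuring $W$ costs at most $2B$. In particular $\mathbb EW\le2B$. Jensen's inequality gives
$$\mathbb EJ\le2m\big(\ln(8m)+3\ln(2B)\big).$$
By Lemma 5, a round therefore costs at most
$$B'=3B+4mH_n\big(\ln(8m)+3\ln(2B)\big)=O(m\log n\log m).$$

By Lemma 6, Wald's identity and induction, one flip in round $t$ uses at most $(3/2)^t$ original flips in conditional expectation. Round $t$ is reached with probability $2^{-t}$. The total cost is at most
$$\sum_{t\ge0}2^{-t}(3/2)^tB'=4B'.$$

For the running time, the recursion (2) has depth at most $n$ and splits a walk into disjoint pieces. Thus all bookkeeping takes polynomial time per original or simulated flip. A flip in round $t$ involves at most $\sum_{i\le t}(3/2)^i\le3(3/2)^t$ such flips in expectation. The same geometric sum then gives a polynomial bound. ∎

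## 13 Proof of Theorem 8

**Step 1: The law of $u$.** Given $\xi_i=1$, the count $L_i$ is geometric with success probability $1-x_i$, so $u_i$ is exponential with rate $1-x_i$. Given $\xi_i=0$, the variable $-u_i$ is exponential with rate $x_i$. Hence $\xi=\chi(u)$, and $u$ has density
$$\gamma_x(u)=C(x)\exp\big(\langle x,u\rangle-h(u)\big),\qquad C(x)=\prod_ix_i(1-x_i).$$
Since $Ax=b$,
$$\gamma_x(u+A^\top\lambda)=C(x)\,e^{\langle x,u\rangle}F_u(\lambda).\tag{7}$$
For $x\in P^\circ$, the density $\gamma_x$ decays exponentially. As $A^\top$ is injective, $F_u$ also decays exponentially. It is positive, so $Z(u)$ is well defined.

**Step 2: $Z(u)$ lies in $P$.** The point $Z(u)$ is an average of $0/1$ vectors, so it lies in the cube. The function $F_u$ is locally Lipschitz, and almost everywhere
$$\nabla F_u(\lambda)=\big(b-A\,\chi(u+A^\top\lambda)\big)F_u(\lambda).$$
Both $F_u$ and its gradient decay exponentially. Integrating each partial derivative along its coordinate direction shows that $\int\nabla F_u\,d\lambda=0$. This says that $AZ(u)=b$.

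**Step 3: $Z(u)$ has mean $x$.** Write $u=u_0+A^\top\lambda_0$ with $u_0\in\ker A$. This is an invertible linear change of variables. By (7), the conditional density of $\lambda_0$ given $u_0$ is proportional to $F_{u_0}$. Hence
$$\mathbb E[\xi\mid u_0]=Z(u_0).$$
Also $F_u(\lambda)=e^{-\langle b,\lambda_0\rangle}F_{u_0}(\lambda+\lambda_0)$, so $Z(u)=Z(u_0)$. It follows that $\mathbb EZ(u)=\mathbb E\xi=x$.

**Step 4: Cost of BF.** The expected number of flips of coin $i$ is
$$1+\frac{x_i}{1-x_i}+\frac{1-x_i}{x_i}=\frac1{x_i(1-x_i)}-1.$$
Summing over $i$ gives $\Psi(x)-d$. ∎

## 14 Proof of Theorem 9

We show by induction that $\mathrm{Draw}_j$ halts almost surely and returns a nonnegative vector with mean $\iota(x)$ at which $\ell_1,\dots,\ell_j$ vanish. This is clear for $j=0$. In the inductive step, nonnegativity and the vanishing of the forms follow directly from Steps 1 and 3 of the procedure.

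Let $g$ be an output of $\mathrm{Draw}_{j-1}$. Since $\mathbb E\ell_j(g)=\ell_j(\iota(x))=0$, we can put
$$\theta=\mathbb E\,\ell_j(g)^+=\mathbb E\,\ell_j(g)^-.$$
If $\theta=0$, then $\mathrm{Draw}_j$ almost surely returns $g$ after one call.

Suppose $\theta>0$. Each attempt in the race succeeds with probability $\theta/U_j$. The accepted vector $g'$ has the law of $g$ reweighted by $\ell_j^-/\theta$, independently of the first call. Therefore
$$\mathbb E\frac{g'}{|\ell_j(g')|}=\frac1\theta\,\mathbb E\big[g\,\mathbf 1\{\ell_j(g)<0\}\big].$$
The mean output of $\mathrm{Draw}_j$ is thus
$$\mathbb E\big[g\,\mathbf 1\{\ell_j(g)\ge0\}\big]+\theta\cdot\frac1\theta\,\mathbb E\big[g\,\mathbf 1\{\ell_j(g)<0\}\big]=\iota(x),$$
which completes the induction.

Let $\epsilon_j$ be the least positive value of $\ell_j$ on $\Gamma_{j-1}$, or $1$ if there is none. The race is started with probability at most $\theta/\epsilon_j$, and it then makes $U_j/\theta$ calls in expectation. So $\mathrm{Draw}_j$ makes at most $1+U_j/\epsilon_j$ calls of $\mathrm{Draw}_{j-1}$ in expectation.

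For an output $g=(a,a')$ of $\mathrm{Draw}_R$, we have $\mathbb Es(g)=1$ and $\mathbb Ea=x$. The main routine therefore makes $U$ calls in expectation. Its accepted point $z=a/s(g)$ lies in $P$ and has mean $\mathbb Ea/\mathbb Es(g)=x$. By Wald's identity, the total cost is at most
$$d\,U\prod_{j=1}^R\Big(1+\frac{U_j}{\epsilon_j}\Big),$$
which does not depend on $x$. ∎
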